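# Efficient $t$-tests with data-dependent variances

Claude

*Autonomous unpublished manuscript*

**Abstract:** The error probabilities of $t$-tests of separated one-sided hypotheses are studied when the variance of each normal observation may depend on the earlier observations. For the $t$-test with $n$ observations and critical value $\sqrt{(n-1)p/(1-p)}$, the worst-case error probability is shown to exceed the nominal one by a factor of exact order $n^{(1-p)^2+p^2/2}$. The exponent is the same whether the variances are unrestricted or confined to an arbitrarily short interval. Three-stage $t$-tests are shown to remain valid, at no cost in asymptotic efficiency, after a logarithmic increase of their threshold. The minimal average sample size of valid fully-sequential tests is found to within $O(1)$.

## 1. Introduction

Bartroff [3] extended Lorden's [9] three-stage tests to the mean of normal data whose variance is an unknown constant in a given interval $[\underline\sigma^2,\overline\sigma^2]$. Bartroff and Lai [4] gave related designs for clinical trials, again for i.i.d. data. In a trial that is monitored as it runs, however, recruitment or measurement may respond to the results so far. The variance can then move within the interval, in a way that depends on the data, while the mean stays fixed. We ask what this does to the error probabilities in the regime of [3], where they are exponentially small in the sample size.

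Bakirov and Székely [2] showed that nonrandom unequal variances do not inflate the size of the $t$-test at the usual levels. Peng and Zhou [10] showed that data-dependent variances do: at a fixed level, the limiting size can be multiplied by at least $2\overline\sigma/(\underline\sigma+\overline\sigma)$. This factor is less than 2 and tends to 1 as the interval shrinks. Zhang [14] and Feng [5] extended Shao's [13] self-normalized deviation theorems to sublinear expectations, but on the logarithmic scale, where powers of $n$ are invisible. Grünwald et al. [7] studied a Gaussian likelihood ratio whose null expectation is at most 1 for every variance, and Hao and Grünwald [8] computed the expected growth of products of such ratios. That likelihood ratio is the starting point of our proofs.

In this paper we find the exact order of the inflation. Theorem 2.4 shows that it is an explicit power of $n$, with exponent in $[1/3,1)$, which does not depend on the interval. Nonstandard powers are known in other control problems, such as the hitting problem of Armstrong and Zeitouni [1]. Here the power is the sum of two effects, one of which is due to self-normalization. Section 3 gives a corresponding boundary crossing inequality and applies it to three-stage and fully-sequential tests. Section 4 shows that the inequality is sharp and finds the number of extra observations that protection against data-dependent variances requires.

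## 2. Single-stage $t$-tests

Let
$$X_i=\mu+\sigma_iZ_i,\qquad i=1,2,\ldots,$$
where, for some filtration $(\mathcal F_i)$, $Z_i$ is $\mathcal F_i$-measurable, standard normal and independent of $\mathcal F_{i-1}$, and $\sigma_i>0$ is $\mathcal F_{i-1}$-measurable. Let $\Sigma$ be the class of all such variance sequences. Given $0<\underline\sigma<\overline\sigma$, let $\Sigma_b$ be the subclass in which $\underline\sigma\le\sigma_i\le\overline\sigma$ for all $i$.

In this section $\mu=0$. Put
$$S_n=\sum_1^nX_i,\qquad Q_n=\sum_1^nX_i^2,\qquad T_n=S_n/Q_n,\qquad W_n=S_n^2/Q_n\le n .$$
Student's statistic is at least $\sqrt{(n-1)p/(1-p)}$ exactly on the event
$$E_n(p)=\{S_n>0,\ W_n\ge np\}.$$
The log generalized likelihood ratio (GLR) is $nI(W_n/n)$, where $I(p)=-\frac12\log(1-p)$. With each $p\in(0,1)$ we associate
$$q=1-p,\qquad \lambda=\frac1{2q},\qquad \tau=2q^2,\qquad \beta=\frac{1-q^2}2,\qquad \gamma=\frac{p^2+q^2}2 .$$
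The function $\psi(\lambda)=\lambda-\frac12-\frac12\log2\lambda$ is positive for $\lambda>1/2$, and
$$\psi'(\lambda)=p,\qquad I'(p)=\lambda,\qquad \psi''(\lambda)=1/I''(p)=\tau,\qquad I(p)=\lambda p-\psi(\lambda).$$

Throughout, $K\subset(0,1)$ is a compact interval, estimates are uniform in $p\in K$, and $c,C$ are positive constants that may change from line to line. When the variance is constant, $W_n/n$ has the Beta$(\frac12,\frac{n-1}2)$ distribution, so the nominal level of $E_n(p)$ is
$$\alpha_n(p)\sim(2\pi npq)^{-1/2}e^{-nI(p)}.\tag{2.1}$$

Let $D(y)=2y-y^2$. As in [13], we use the linearization
$$W_n=\max_t\sum_1^nD(tX_i),\tag{2.2}$$
where the maximum is attained at $t=T_n$. Given $\mathcal F_k$, the variable $Y_{k+1}=T_kX_{k+1}$ is centered normal. Direct calculation gives
$$W_{k+1}-W_k=\Delta_{W_k}(Y_{k+1}),\qquad \frac{T_{k+1}}{T_k}=1+\frac{Y_{k+1}-Y_{k+1}^2}{W_k+Y_{k+1}^2},\tag{2.3}$$
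where
$$\Delta_w(y)=1-\frac{w(1-y)^2}{w+y^2}=D(y)+\frac{y^2(1-y)^2}{w+y^2}\in[-w,1].\tag{2.4}$$
The function $g_p(y)=e^{\lambda D(y)-\psi(\lambda)}$ is the density of $N(p,pq)$ with respect to $N(0,p)$, and is the likelihood ratio of [7]. If $Y\sim N(p,pq)$, then
$$EY=EY^2=ED(Y)=p,\qquad \operatorname{Var}D(Y)=2\beta\tau,\qquad \lambda E[Y^2(1-Y)^2]=\gamma p.\tag{2.5}$$
To check these, write $Y=p+\xi$. Then $D(Y)-p=2q\xi-(\xi^2-pq)$ and $Y(1-Y)=(q-p)\xi-(\xi^2-pq)$.

Our first lemma bounds what a single choice of variance can gain.

**Lemma 2.1.** *Let $p\in K$, $w\ge1$, $1/w\le\eta\le1$ and $|a|,|b|\le M\eta$. Suppose that on $[-w,1]$ the function $f(x)-x/4$ is nondecreasing and*
$$f(x)\le\lambda x-\psi(\lambda)+a(x-p)^2+bx+M\eta^{5/4}(1+|x|)^3.\tag{2.6}$$
*Then for standard normal $Z$ and every $s>0$,*
$$\log Ee^{f(\Delta_w(sZ))}\le\frac{\gamma p}w+2a\beta\tau+bp+C\eta^{5/4},$$
*where $C$ depends only on $K$ and $M$.*

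*Proof.* Put $\phi(x)=a(x-p)^2+bx$. We first show that
$$e^{f(x)}\le e^{\lambda x-\psi(\lambda)}[1+\phi(x)]+C\eta^{5/4},\qquad -w\le x\le1.\tag{2.7}$$
For $|x|\le\eta^{-1/4}$ the last three terms of (2.6) are bounded. We may therefore expand the exponential, and use that $e^{\lambda x}$ times a polynomial is bounded on $x\le1$. For $x<-\eta^{-1/4}$ we have $f(x)\le f(1)+(x-1)/4\le C+x/4$. Both $e^{f(x)}$ and $e^{\lambda x}|1+\phi(x)|$ are then $O(\eta^2)$, which proves (2.7).

Substituting $x=\Delta_w(y)$ gives, for all real $y$,
$$e^{f(\Delta_w(y))}\le g_p(y)+r(y)+C\eta^{5/4},\qquad r(y)=g_p(y)\Big[\phi(D(y))+\frac{\lambda y^2(1-y)^2}w\Big].$$
Indeed, for $|y|\le w^{1/4}$ the difference $\Delta_w(y)-D(y)$ is bounded and equals $y^2(1-y)^2/w+O((1+|y|)^6/w^2)$. The Taylor remainder is thus at most $\eta^2g_p(y)$ times a polynomial in $|y|$. For $|y|>w^{1/4}$ we have $D(y)\le\Delta_w(y)\le2-\sqrt w/4$, so $e^{f(\Delta_w(y))}$, $g_p(y)$ and $r(y)$ are all $O(w^{-2})$.

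Let $\delta=\min(1,|s-\sqrt p|)$ and $u=1/(q+s^2)$. A Gaussian integral gives
$$Eg_p(sZ)=\exp\{-(u-1-\log u)/2\}\le1-c\delta^2 .$$
Also $\sup|r|\le C\eta$, and the total variation distance between $N(0,s^2)$ and $N(0,p)$ is at most $C\delta$. Hence
$$Ee^{f(\Delta_w(sZ))}\le1+Er(\sqrt pZ)+C\eta\delta-c\delta^2+C\eta^{5/4}.$$
Finally $C\eta\delta-c\delta^2\le C\eta^2$, and $Er(\sqrt pZ)=\gamma p/w+2a\beta\tau+bp$ by (2.5). □

The error term in Lemma 2.1 will be absorbed by means of the bounded function $\omega(w)=(w+4)^{-1/8}$. For $w\ge1$ and $-w\le x\le1$,
$$\begin{aligned}\log\frac{w+x+4}{w+4}&=\frac xw+O\big((1+|x|)^3w^{-2}\big),\\ \omega(w+x)-\omega(w)&=-\frac{x}{8w^{9/8}}+O\big((1+|x|)^3w^{-2}\big).\end{aligned}\tag{2.8}$$
For $x\ge-w/2$ this is Taylor's theorem. For $x<-w/2$ it holds because $|x|^3w^{-2}\ge w/8$.

**Lemma 2.2.** *For every variance sequence in $\Sigma$, $P(W_n\ge np)\le Cn^{\gamma-\beta}e^{-nI(p)}$, where $C$ depends only on $K$.*

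*Proof.* For $t\ge1$ and real $y$ define
$$\rho=(1+y^2t^{-3/2})^{1/2},\qquad u=yt^{-3/4}/\rho,\qquad L(t,y)=-t^{1/2}(\rho-1)/\tau\le0 .$$
Then $u^2=1-\rho^{-2}<1$ and $|\partial u/\partial t|\le1/t$. Differentiation gives
$$L_y=-\frac u{\tau t^{1/4}},\qquad L_{yy}=-\frac{(1-u^2)^{3/2}}{\tau t},\qquad |L_{yyy}|\le Ct^{-7/4},\tag{2.9}$$
$$-L_t+\frac\tau2L_y^2=-\frac{(\rho-1)^2(\rho+2)}{4\tau\rho^2t^{1/2}}\le-\frac{3u^4}{16\tau t^{1/2}}.\tag{2.10}$$
Choose $m_0\ge1$ so that $\lambda+L_y(t,y)$ stays in a compact subset of $(1/2,\infty)$ for $t\ge m_0$. For $1\le k\le n$ write $m=n-k+m_0$ and let
$$h_k(w)=\lambda w-k\psi(\lambda)-\gamma\log(w+4)+\omega(w)-\beta\log m+L(m,w-pk).$$
Since $\gamma\le1/2$, we have $h_k'\ge1/4$ on $[0,\infty)$.

Fix $k<n$ and suppose that $W_k=w\ge1$. Put $y=w-pk$, and evaluate $u$, $\zeta=L_y$ and $a=L_{yy}/2$ at $(m-1,y)$. Let $\lambda'=\lambda+\zeta$ and $p'=\psi'(\lambda')$, and put $\eta=\max(1/w,1/m)$. Then $|p'-p|\le C\eta^{1/4}$. By (2.8) and (2.9),
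$$h_{k+1}(w+x)-h_k(w)=d_k+\lambda'x-\psi(\lambda')+a(x-p')^2+bx+O\big(\eta^{5/4}(1+|x|)^3\big),$$
where $b=-\gamma/w-w^{-9/8}/8$ and
$$d_k=\psi(\lambda')-\psi(\lambda)-\zeta p+L(m-1,y)-L(m,y)+\beta\log\frac m{m-1}.$$
Subtract $d_k$ and apply Lemma 2.1 at $p'$, which lies in a slightly larger compact interval. The terms of order $1/w$ cancel up to $O(\eta^{5/4})$, leaving
$$\log E\big[e^{h_{k+1}(W_{k+1})-h_k(W_k)}\mid\mathcal F_k\big]\le d_k+2a\beta\tau-cw^{-9/8}+C\eta^{5/4}.\tag{2.11}$$

To bound $d_k+2a\beta\tau$, use (2.9) and integrate (2.10) over $[m-1,m]$:
$$\begin{aligned}
\psi(\lambda')-\psi(\lambda)-\zeta p&\le\frac{u^2}{2\tau\sqrt m}+C|u|^3m^{-3/4}+Cm^{-3/2},\\
L(m-1,y)-L(m,y)&\le-\frac{u^2}{2\tau\sqrt m}-cu^4m^{-1/2}+Cm^{-3/2},\\
\beta\log\frac m{m-1}+2a\beta\tau&\le Cu^2m^{-1}+Cm^{-2}.
\end{aligned}$$
With $z=|u|m^{1/4}$, the sum of these is at most
$$m^{-3/2}(-cz^4+Cz^3+Cz^2+C)\le Cm^{-3/2}.$$
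So there is a constant $w_0\ge1$ such that the right side of (2.11) is at most $Cm^{-5/4}$ whenever $w\ge w_0$.

If instead $W_k<w_0$, then $W_{k+1}\le w_0+1$, and $e^{h_{k+1}(W_{k+1})}\le Ce^{-k\psi(\lambda)}(n-k)^{-\beta}$. Since $W_1=1$ and $\sum m^{-5/4}<\infty$, iterating over $k$ gives
$$Ee^{h_n(W_n)}\le C\sum_{k=0}^{n-1}e^{-k\psi(\lambda)}(n-k)^{-\beta}\le Cn^{-\beta}.$$
The function $h_n$ is increasing and $h_n(np)\ge nI(p)-\gamma\log n-C$. Markov's inequality completes the proof. □

**Lemma 2.3.** *For all large $n$ and all $p\in K$, some variance sequence in $\Sigma_b$ has $P(E_n(p))\ge cn^{\gamma-\beta}e^{-nI(p)}$.*

*Proof.* By scale invariance we may assume that $\underline\sigma<1<\overline\sigma$. Choose $\varepsilon>0$ so small that $|p'-p|\le\varepsilon$ and $|T-\sqrt p|\le2\varepsilon$ keep $p'$ away from 0 and 1, keep $T$ away from 0, and imply $\sqrt{p'}/T\in[\underline\sigma,\overline\sigma]$. Let $j\ge\varepsilon^{-4}$ be an integer, to be fixed below, and let $n>2j$. Put
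$$\ell_k=\min(k,n-k),\qquad p_k=\frac{np-W_k}{n-k},\qquad \lambda_k=I'(p_k).$$
Thus $p_k$ is the average increment of $W$ that is still needed. Call $k\in[j,n-j]$ *good* if $|W_k-pk|\le\ell_k^{3/4}$ and $|T_k-\sqrt p|\le2\varepsilon$. At a good time,
$$|p_k-p|\le(n-k)^{-1/4},\qquad |W_k/k-p|\le k^{-1/4}.\tag{2.12}$$

Let $B=\{|W_j-pj|\le1,\ |T_j-\sqrt p|\le\varepsilon\}$. Let $\nu$ be the first $k\ge j$ that is not good or equals $n-j$. On $B$, take
$$\sigma_{k+1}=\sqrt{p_k}/T_k\qquad(j\le k<\nu),\tag{2.13}$$
and in all other cases take $\sigma_i=1$. This sequence belongs to $\Sigma_b$. For fixed $j$, $P(B)$ is bounded away from 0, because $(W_j,T_j)$ has a positive continuous density on $(0,j)\times(0,\infty)$.

Under (2.13), $Y_{k+1}$ is conditionally $N(0,p_k)$. Let $P^*$ be obtained from $P(\cdot\mid B)$ by changing this conditional law to $N(p_k,p_k(1-p_k))$ for $j\le k<\nu$. Then $dP(\cdot\mid B)/dP^*=e^{-R}$, where
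$$R=\sum_{j\le k<\nu}[\lambda_kD(Y_{k+1})-\psi(\lambda_k)].$$
Write $\xi_k=W_{k+1}-W_k-p_k$ and $e_k=W_{k+1}-W_k-D(Y_{k+1})$, and let $E_k^*$ denote expectation under $P^*$ given $\mathcal F_k$. Consider $j\le k<\nu$. By (2.3)–(2.5) and (2.12), the variables $\xi_k$, $ke_k$ and $k(T_{k+1}-T_k)$ have bounded conditional moments of each order, and
$$E_k^*\xi_k=O(k^{-1}),\qquad E_k^*(T_{k+1}-T_k)=O(k^{-2}),\tag{2.14}$$
$$E_k^*\xi_k^2=2\beta\tau+O(\ell_k^{-1/4}),\qquad kE_k^*(\lambda_ke_k)=\gamma+O(\ell_k^{-1/4}).\tag{2.15}$$
The constants here do not depend on $j$.

Let $G$ be the event that every $k\in[j,n-j]$ is good. By (2.14) and Doob's inequality,
$$P^*\Big(\max_{k\ge j}|T_{k\wedge\nu}-T_j|>\varepsilon\Big)\le C/j.$$
Next, $p_{k+1}-p_k=-\xi_k/(n-k-1)$. Applying Burkholder's inequality to the martingale part of this sum and the Cauchy–Schwarz inequality to its drift gives
$$\|p_{k\wedge\nu}-p\|_{L^8(P^*)}\le\frac1{n-j}+C\Big(\sum_{j\le i<k}(n-i-1)^{-2}\Big)^{1/2}\le\frac{C\ell_k^{1/2}}{n-k}.$$
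Since $W_k-pk=(n-k)(p-p_k)$, it follows that
$$P^*(\nu\ge k,\ |W_k-pk|>\ell_k^{3/4})\le C\ell_k^{-2}.$$
Summing over $k$ gives $P^*(G)\ge1-C/j$. Fix $j$ so that $P^*(G)\ge3/4$.

On $G$, Taylor's theorem gives, for some $\tilde p_k$ between $p_k$ and $p_{k+1}$,
$$\lambda_kD(Y_{k+1})-\psi(\lambda_k)=(n-k)I(p_k)-(n-k-1)I(p_{k+1})+\frac{I''(\tilde p_k)\xi_k^2}{2(n-k-1)}-\lambda_ke_k .$$
Summing, and using (2.12) and $|p_j-p|\le1/(n-j)$, we find that on $G$
$$R\le nI(p)+C+\sum_{j\le k<\nu}\Big[\frac{(1+C\ell_k^{-1/4})\,\xi_k^2}{2\tau(n-k-1)}-\lambda_ke_k\Big].$$
By (2.15) the $k$th summand has conditional mean $\beta/(n-k-1)-\gamma/k+O(\ell_k^{-5/4})$. On $G$ these means add up to $(\beta-\gamma)\log n+O(1)$. The conditionally centered sum has variance at most $C\sum\ell_k^{-2}\le C$. So with $P^*$-probability at least $1/2$, $G$ occurs and $R\le nI(p)+(\beta-\gamma)\log n+C$. Therefore
$$P(B\cap G)\ge cn^{\gamma-\beta}e^{-nI(p)}.$$

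It remains to treat the last $j$ observations, which are standard normal. On $B\cap G$ put $T=T_{n-j}$. Since $D(1)=1$ and $p_{n-j}$ is bounded away from 1, with conditional probability at least $c$ all of them satisfy $D(TX_i)\ge p_{n-j}$. In that case
$$2TS_n-T^2Q_n\ge W_{n-j}+jp_{n-j}=np .$$
This forces $S_n>0$, and $W_n\ge np$ by (2.2). □

**Theorem 2.4.** *Let $\kappa(p)=(1-p)^2+p^2/2$. For all large $n$ and all $p\in K$,*
$$c\,n^{\kappa(p)}\le\sup_{\Sigma_b}\frac{P(E_n(p))}{\alpha_n(p)}\le\sup_\Sigma\frac{P(E_n(p))}{\alpha_n(p)}\le C\,n^{\kappa(p)}.$$

*Proof.* Combine Lemmas 2.2 and 2.3 with (2.1), noting that $\gamma-\beta+\frac12=\kappa(p)$. □

The two parts of the exponent can be seen in (2.13). Following the scale $1/T_k$ of the past data contributes $n^\gamma$. Steering $W_n$ toward the critical value through $p_k$ replaces the usual factor $n^{-1/2}$ by $n^{-\beta}$. Since $\gamma-\beta=(1-p)(1-3p)/2$, even the Chernoff-type bound $P(E_n(p))=O(e^{-nI(p)})$ holds uniformly over the variances if and only if $p\ge1/3$.

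In contrast, the inflation is bounded if the variance changes only at a fixed number of scheduled interim analyses.

**Proposition 2.5.** *Divide the $n$ observations into $r$ consecutive stages of nonrandom sizes $n_i\ge\delta n$, where $r$ and $\delta>0$ are fixed. Uniformly over sequences in $\Sigma$ that are constant within each stage,*
$$P(E_n(p))\le\big[(2pq)^{-(r-1)/2}+o(1)\big]\alpha_n(p).$$

*Proof.* Let $n_iU_i$ be the statistic $(S^+)^2/Q=\max_{t\ge0}(2tS-t^2Q)$ computed from stage $i$ alone. This statistic is subadditive, so $E_n(p)$ implies $\sum n_iU_i\ge np$. By scale invariance $U_i$ is a function of the $Z$'s of stage $i$, so the $U_i$ are independent. Each has an atom of mass $1/2$ at 0, and on $(0,1)$ it has density
$$(1+o(1))\sqrt{n_i}\,\chi(u)e^{-n_iI(u)},\qquad \chi(u)=[8\pi u(1-u)^3]^{-1/2}.$$
On $\{\sum n_iu_i\ge np\}$, the strictly convex function $\sum n_iI(u_i)$ is minimized only at $u_1=\cdots=u_r=p$. Laplace's method in the variables $\sqrt{n_i}(u_i-p)$ gives
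$$P\Big(\sum n_iU_i\ge np\Big)\sim\chi(p)^r(2\pi\tau)^{(r-1)/2}\frac{e^{-nI(p)}}{\lambda\sqrt n}.$$
Divide by the case $r=1$ and use $\chi(p)\sqrt{2\pi\tau}=(2pq)^{-1/2}$. □

## 3. Three-stage and fully-sequential $t$-tests

Random sample sizes call for a bound that holds at all times. Define the penalized GLR statistic
$$\Lambda_n^*=\max_{p\in K}\Big\{\lambda W_n-n\psi(\lambda)-\frac{1+p^2}2\log n\Big\},\tag{3.1}$$
which is an increasing function of the absolute value of the $t$ statistic.

**Lemma 3.1.** *If $\mu=0$, then for every variance sequence in $\Sigma$ and every real $A$,*
$$P\Big(\sup_{n\ge1}\Lambda_n^*\ge A\Big)\le Ce^{-A},$$
*where $C$ depends only on $K$.*

*Proof.* Regard $p,\beta,\gamma$ as functions of $\lambda$ on the interval corresponding to $K$. Let
$$F_k(\lambda,w)=\lambda w-k\psi(\lambda)-\gamma\log(w+4)-\beta\log k,\qquad h_k(w)=\omega(w)+\max_\lambda F_k(\lambda,w).$$
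Then $h_k(w)-w/4$ is nondecreasing. Since $W_k\le k$ and $\beta+\gamma=(1+p^2)/2$, we have $h_k(W_k)\ge\Lambda_k^*-C$.

Suppose that $W_k=w\in[w_0,k]$, where $w_0$ is a large constant. Let $\hat\lambda$ maximize $F_k(\cdot,w)$, mark the associated quantities with hats, and put $\zeta=\lambda-\hat\lambda$. We have $\zeta\,\partial_\lambda F_k(\hat\lambda,w)\le0$ and $\partial_\lambda^2F_k=-k\psi''(\lambda)+O(\log k)$. Hence
$$F_k(\lambda,w)-F_k(\hat\lambda,w)\le-\frac{k\zeta^2}2\max\{c,\ \hat\tau-C|\zeta|-Ck^{-1/2}\}.\tag{3.2}$$
By (2.8) and the convexity of $\psi$, for $-w\le x\le1$,
$$F_{k+1}(\lambda,w+x)-F_k(\lambda,w)\le\hat\lambda x-\psi(\hat\lambda)-\frac{\hat\gamma x}w-\frac{\hat\beta}k+|\zeta|z+\frac{C(1+|x|)^3}{w^2},$$
where $z=|x-\hat p|+C(1+|x|)/w$. The sum of $|\zeta|z$ and the right side of (3.2) is negative unless $|\zeta|\le Cz/k$. In every case it is therefore at most
$$\frac{z^2}{2k\hat\tau}+\frac{C(z^2+z^3)}{k^{3/2}}\le\frac{(x-\hat p)^2}{2k\hat\tau}+\frac{C(1+|x|)^3}{w^{3/2}}.$$

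Thus $f(x)=h_{k+1}(w+x)-h_k(w)+\hat\beta/k$ satisfies the hypotheses of Lemma 2.1 at $\hat p$, with
$$\eta=1/w,\qquad a=1/(2k\hat\tau),\qquad b=-\hat\gamma/w-w^{-9/8}/8.$$
Since $2a\hat\beta\hat\tau=\hat\beta/k$, the lemma gives
$$\log E\big[e^{h_{k+1}(W_{k+1})-h_k(W_k)}\mid\mathcal F_k\big]\le-cw^{-9/8}+Cw^{-5/4}\le0$$
if $w_0$ is large enough. When $W_k<w_0$ we have $e^{h_{k+1}(W_{k+1})}\le Ce^{-ck}$. Consequently
$$e^{h_k(W_k)}+\sum_{i\ge k}Ce^{-ci},\qquad k\ge1,$$
is a nonnegative supermartingale with bounded initial value. Its maximal inequality gives the result. □

We now test
$$H_0:\mu\le\mu_0\quad\text{vs.}\quad H_1:\mu\ge\mu_1>\mu_0 .$$
Let $\mu_2$ be the midpoint of $[\mu_0,\mu_1]$ and let $d=\mu_2-\mu_0$. For $\theta=(\mu,\sigma^2)$, let $P_\theta$ and $E_\theta$ refer to i.i.d. $N(\mu,\sigma^2)$ data, and put
$$I_i(\theta)=\tfrac12\log\Big[1+\frac{(\mu-\mu_i)^2}{\sigma^2}\Big],\qquad p_\theta=\frac{(\mu-\mu_0)^2}{\sigma^2+(\mu-\mu_0)^2},$$
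so that $I_0(\theta)=I(p_\theta)$. Let $\Lambda_{i,n}$ and $\Lambda_{i,n}^*$ be the log GLR and the statistic (3.1) computed from $X_1-\mu_i,\ldots,X_n-\mu_i$.

Let $\mathcal C(A)$ be the class of all sequential tests whose two error probabilities are at most $e^{-A}$ for every constant variance in $[\underline\sigma^2,\overline\sigma^2]$. Let $\mathcal C^*(A)\subset\mathcal C(A)$ consist of the tests for which this holds for every variance sequence in $\Sigma_b$.

We use two simple facts about errors under $H_0$, and their mirror images under $H_1$. First, if $\mu\le\mu_0<\overline X_n$, the $t$ statistic centered at $\mu_0$ is at most the one centered at $\mu$. So Lemma 3.1 and (2.1) bound false rejections throughout $H_0$. Second, the usual exponential supermartingale gives
$$P(\overline X_n\ge\mu_2)\le\exp\{-nd^2/(2\overline\sigma^2)\}\qquad\text{under $H_0$ and $\Sigma_b$.}\tag{3.3}$$

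Recall the three-stage test of [3], with both thresholds equal to $A$. Its cumulative sample sizes are
$$N_1=\lfloor a_0A\rfloor\ \le\ N_2\ \le\ N_3=\lceil A/I_0(\mu_2,\overline\sigma^2)\rceil ,$$
where $a_0>0$ is a design constant and $N_2$ is a slightly inflated first-stage estimate of $A/\max_iI_i(\theta)$. Rejecting $H_0$ at $n\in\{N_1,N_2,N_3\}$ requires $\overline X_n>\mu_0$ and $\Lambda_{0,n}\ge A$, and symmetrically for $H_1$. The only exception is that a test still undecided at $N_3$ decides according to the sign of $\overline X_{N_3}-\mu_2$. The upper bound in Theorem 2.2 of [3] states that the total sample size satisfies
$$E_\theta N\le\frac A{\max_iI_i(\theta)}+O(\sqrt{A\log A}),\tag{3.4}$$
uniformly on the rectangle $[\underline\mu,\overline\mu]\times[\underline\sigma^2,\overline\sigma^2]$ for which the test is designed.

**Theorem 3.2.** *Let $\overline p=1-e^{-2/a_0}$. Uniformly over $\Sigma_b$, the error probabilities of the three-stage $t$-test are*
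$$O\big(A^{(1+\overline p^2)/2}e^{-A}\big)\qquad\text{as }A\to\infty.$$
*With its threshold raised to $A+\log A$, the test belongs to $\mathcal C^*(A)$ for large $A$ and still satisfies (3.4).*

*Proof.* For $N_1\le n\le N_3$ define $p_n$ by $nI(p_n)=A$. These numbers lie in a fixed compact interval $K\subset(0,1)$, and $p_n\le\overline p+O(1/A)$. If $\Lambda_{0,n}\ge A$, then taking $p=p_n$ in (3.1) gives
$$\Lambda_{0,n}^*\ge A-\tfrac12(1+\overline p^2)\log A-C .$$
Lemma 3.1 therefore gives the stated bound for rejections of this kind. By (3.3), the final rule errs with probability at most $e^{-A}$, because $I_0(\mu_2,\overline\sigma^2)\le d^2/(2\overline\sigma^2)$. The second assertion follows since $\overline p<1$ and $\log A=o(\sqrt{A\log A})$. □

The error bound used in [3] is $O(A^2e^{-A})$. Theorem 3.2 gives a smaller bound in a larger model.

Lemma 3.1 also yields a fully-sequential test. Given $K$ and a constant $C_0\ge0$, stop and reject $H_0$ as soon as
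$$\overline X_n>\mu_0\quad\text{and}\quad\Lambda_{0,n}^*\ge A+C_0,$$
and reject $H_1$ symmetrically, breaking ties arbitrarily. If neither has happened by time $\overline n=\lceil2\overline\sigma^2(A+1)/d^2\rceil$, decide according to the sign of $\overline X_{\overline n}-\mu_2$. Let $N^*$ be the sample size of this test.

**Theorem 3.3.** *For a suitable $C_0$ depending only on $K$, this test belongs to $\mathcal C^*(A)$. As $A\to\infty$, uniformly over $\theta$ with $\mu>\mu_0$ and $p_\theta\in K$,*
$$E_\theta N^*\le\frac{A+\frac12(1+p_\theta^2)\log A}{I_0(\theta)}+O(1).\tag{3.5}$$
*The symmetric bound holds for $\mu<\mu_1$.*

*Proof.* By Lemma 3.1 and (3.3), each error probability is at most $Ce^{-A-C_0}+e^{-A-1}$. This is at most $e^{-A}$ if $C_0$ is large.

Take $\mu_0=0$, $p=p_\theta$ and $t=\mu/(\mu^2+\sigma^2)$. Under $P_\theta$ we have $tX_i\sim N(p,pq)$. The random walk
$$\sum_{i=1}^n[\lambda D(tX_i)-\psi(\lambda)]\tag{3.6}$$
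thus has increments with mean $I(p)$, bounded above by $\lambda$. Suppose that it reaches the level $A+C_0+\frac12(1+p^2)\log\overline n$ at a time $n\le\overline n$. Then $S_n>0$, and $\Lambda_{0,n}^*\ge A+C_0$ by (2.2). So $N^*$ is at most the first passage time to this level, and Wald's identity gives (3.5). □

## 4. Converse results and open questions

We finally show that (3.5) cannot be improved, and compare it with the best that is possible when only constant variances must be allowed for. Let $\Theta$ be any compact rectangle with nonempty interior on which
$$\mu\ge\mu_1,\qquad \sigma^2\ge\underline\sigma^2,\qquad \sigma^2+(\mu-\mu_0)^2\le\overline\sigma^2 .$$
The last condition says that the normal law with mean $\mu_0$ closest to $P_\theta$ obeys the variance bounds.

**Theorem 4.1.** *As $A\to\infty$,*
$$\inf_{\mathcal C^*(A)}\int_\Theta E_\theta N\,d\theta=\int_\Theta\frac{A+\frac12(1+p_\theta^2)\log A}{I_0(\theta)}\,d\theta+O(1),\tag{4.1}$$
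$$\inf_{\mathcal C(A)}\int_\Theta E_\theta N\,d\theta=\int_\Theta\frac{A+\frac12\log A}{I_0(\theta)}\,d\theta+O(1).\tag{4.2}$$

Expansions of the type (4.2) go back to Pollak [11], and it is included for comparison. The proof combines an estimation argument in the spirit of Rissanen [12] with Grünwald and de Rooij's [6] calculation of the loss of a plug-in predictor.

*Proof.* Take $\mu_0=0$. The upper bound in (4.1) is Theorem 3.3. For the upper bound in (4.2), use the same test with the boundaries $\Lambda_{i,n}\ge A+\frac12\log A+C_0$, applied for $\delta A\le n\le\overline n$. Summing (2.1) over $n$ shows that it belongs to $\mathcal C(A)$ if $C_0$ and $A$ are large. The statistic $\Lambda_{0,n}$ dominates the walk (3.6), which cannot reach the boundary before time $\delta A$ if $\delta$ is small. Wald's identity applies as before.

For the lower bounds, give $\theta$ the prior $\Pi$ with density proportional to $1/I_0(\theta)$ on $\Theta$. Consider a test in $\mathcal C(A)$. We may assume that $\int E_\theta N\,d\Pi\le CA$, since otherwise there is nothing to prove. A superscript $N$ will denote the law of the stopped data and the decision, and KL will denote Kullback–Leibler divergence. We claim that if the test rejects $H_0$ with probability at most $e^{-A}$ under a law $P_0$, then
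$$\int\mathrm{KL}(P_\theta^N\,\|\,P_0^N)\,d\Pi\ge A+\log A-C.\tag{4.3}$$

Let $\overline P=\int P_\theta\,d\Pi$. The left side of (4.3) equals $\mathrm{KL}(\overline P^N\|P_0^N)$ plus the mutual information between $\theta$ and the stopped data. Looking only at the decision shows that the first term is at least $(1-e^{-A})A-\log2$.

For the second term, let $n_0=\lfloor\delta A\rfloor$. Changing measure to $N(0,\sigma^2)$ and using the Cauchy–Schwarz inequality,
$$P_\theta(N\le n_0)\le e^{-A}+\big(e^{-A}e^{n_0\mu^2/\sigma^2}\big)^{1/2}\le2e^{-A/4}$$
if $\delta$ is small. On $\{N>n_0\}$, let $\hat\theta$ be the projection onto $\Theta$ of the mean and variance of the first $n_0$ observations. Otherwise let $\hat\theta$ be a fixed point of $\Theta$. Then $E|\hat\theta-\theta|^2\le C/A$. The differential entropy of the planar vector $\theta-\hat\theta$ is at most $\log(\pi eE|\hat\theta-\theta|^2)$, while that of $\theta$ is a finite constant. So the mutual information is at least $\log A-C$, which proves (4.3).

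Now put $v=\mu^2+\sigma^2$. For $s\in[\underline\sigma^2,\overline\sigma^2]$ the divergence from $N(\mu,\sigma^2)$ to $N(0,s)$ is $I_0(\theta)+J(s)$, where
$$0\le J(s)=\tfrac12\Big(\frac vs-1-\log\frac vs\Big)\le\frac{(s-v)^2}{4v^2}+C|s-v|^3 .$$

Suppose that the test belongs to $\mathcal C^*(A)$. Let $P_0$ be the law with mean 0 and variances $\sigma_{k+1}^2=v_k$, where $v_0=\overline\sigma^2$ and $v_k$ is the point of $[\underline\sigma^2,\overline\sigma^2]$ nearest to $Q_k/k$. Since $\operatorname{Var}_\theta X_1^2=2v^2(1-p_\theta^2)$, for $k\ge1$ we have
$$E_\theta J(v_k)\le\frac{1-p_\theta^2}{2k}+Ck^{-3/2},\qquad E_\theta J(v_k)^2\le Ck^{-2}.$$
Use the first bound for $k\le A$. For $k>A$ use the second, together with the Cauchy–Schwarz inequality and $P_\theta(N>k)\le E_\theta N/k$. The chain rule then gives
$$\begin{aligned}\mathrm{KL}(P_\theta^N\|P_0^N)&=I_0(\theta)E_\theta N+\sum_{k\ge0}E_\theta[J(v_k);N>k]\\&\le I_0(\theta)E_\theta N+\frac{1-p_\theta^2}2\log A+C+C\Big(\frac{E_\theta N}A\Big)^{1/2}.\end{aligned}$$
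The last term has bounded $\Pi$-integral. Combining this with (4.3) gives the lower bound in (4.1).

For (4.2), let $P_0$ be the uniform mixture of the i.i.d. $N(0,s)$ laws over $s\in[\underline\sigma^2,\overline\sigma^2]$. The values with $|s-v|\le A^{-1/2}$ carry weight at least $cA^{-1/2}$ and satisfy $J(s)\le C/A$. Discarding the other values and using the convexity of KL gives
$$\mathrm{KL}(P_\theta^N\|P_0^N)\le\big(I_0(\theta)+C/A\big)E_\theta N+\tfrac12\log A+C .$$
With (4.3), this completes the proof. □

Thus protection against data-dependent variances costs
$$\frac{p_\theta^2}{2I_0(\theta)}\log A+O(1)$$
observations, on average over any such rectangle $\Theta$. The coefficient of $\log A$ is at most $p_\theta$, so the cost is small when the standardized effect is small. Theorem 4.1 also shows that the coefficient $(1+p^2)/2$ in Lemma 3.1 cannot be lowered by a fixed amount on any subinterval of $K$. Otherwise, for suitable hypotheses and variance bounds, the proof of Theorem 3.3 would give a test that contradicts (4.1).

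Some questions remain open. Theorem 3.2 is only an upper bound, and the exact power of $A$ for the three-stage test may depend on its rule for the second stage. We have not shown that the ratios in Theorem 2.4, divided by $n^{\kappa(p)}$, converge. Our estimates also keep $p$ away from 0, so they do not describe the transition to the fixed-level regime of [10].
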